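\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\spins}{\{-1,1\}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\sharpP}{\#\mathsf{P}}

\title{\bf Tight Approximation Factors for Total Variation Distance\\ Between Bounded-Width Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya et al.\ showed that the total variation (TV) distance between Ising models has no FPRAS unless $\NP\subseteq\RP$, and that equivalence of mixtures of product distributions is decidable in polynomial time. We study how far these results can be improved.
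First, for Ising models on $n$ spins with bounded degree and bounded parameters, we approximate the TV distance deterministically within a factor $O(n^{1/4})$ at every temperature. Unless $\NP\subseteq\RP$, this is optimal up to a constant whenever the bound on the interactions exceeds the tree uniqueness threshold. Under the same assumption, for binary Markov random fields of fixed order $r\geq2$ and fixed width greater than one, the optimal polynomial-time factor is $\Theta(n^{r/4})$.
Second, unless the polynomial hierarchy collapses, it does not contain the problem of checking whether a mixture of two Ising models equals a third. This holds even for arbitrarily weak ferromagnets of degree three.
\end{abstract}

\section{Introduction}

For distributions $P$ and $Q$ of full support on a finite set, the total variation (TV) distance is
\[
\dtv(P,Q):=\frac12\sum_x|P(x)-Q(x)|=\frac12\,\E_{x\sim P}\left|\frac{Q(x)}{P(x)}-1\right|.
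\]
It is the best advantage with which one sample can tell $P$ from $Q$. We call a number in $[\dtv(P,Q)/\alpha,\ \alpha\,\dtv(P,Q)]$ an \emph{$\alpha$-approximation} of the distance.

For product distributions, exact computation is $\sharpP$-hard~\cite{BGM23}, but there is an FPRAS~\cite{FGJW23} and even an FPTAS~\cite{FLL24}. Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} went beyond product distributions in two directions. They gave a polynomial-time equivalence test for mixtures of product distributions, and they ruled out an FPRAS for Ising models unless $\NP\subseteq\RP$.

Both directions have since been developed. Relative approximation for mixtures was studied in~\cite{FFYZ26}, and \cite{BCFM26} achieved it in time polynomial also in the number of components. Feng, Liu, and Yang~\cite{FLY25} gave an FPRAS for Ising models that admit efficient sampling and approximate counting and whose conditional marginals are bounded away from zero. They also ruled out an FPRAS for antiferromagnets beyond the uniqueness threshold. Deterministic algorithms for spin systems are studied in~\cite{LY26}.

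Two questions remain. Which approximation factor is achievable when an FPRAS is not? Does equivalence checking stay tractable when the components of a mixture have weak dependencies? We answer the first for models of bounded width, and we answer the second in the negative.

\subsection{The Optimal Approximation Factor}

A \emph{Markov random field of order $r$} is a distribution on $\spins^n$ of the form
\[
P(x)\propto\exp\Big(\sum_{1\leq|S|\leq r}w_S\,x_S\Big),\qquad x_S:=\prod_{i\in S}x_i.
\]
Its \emph{width} is $\max_i\sum_{S\ni i}|w_S|$. Ising models are the case $r=2$. There the parameters $w_{\{i\}}$ are the \emph{fields}, the parameters $w_{\{i,j\}}$ are the \emph{interactions}, and the \emph{degree} is the maximum degree of the graph of nonzero interactions.

The tree uniqueness threshold for degree $\Delta\geq3$ is $\beta_c(\Delta):=\artanh\frac1{\Delta-1}$. Consider Ising models of degree at most $\Delta$ with all parameters in $[-\beta,\beta]$. If $\beta<\beta_c(\Delta)$, then \cite[Theorem~5]{FLY25} and the counting algorithm of~\cite{ZLB11} give an FPRAS for the TV distance. For arbitrary fixed $\beta$, the best guarantee that we know of is the factor $O(\sqrt n)$ implied by \cite[Lemma~15]{FLY25}. We begin by improving it.

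\begin{theorem}\label{thm:upper}
For every $r\geq1$ and $\lambda>0$ there is a $c>0$ with the following property. Let $P,Q$ be Markov random fields of order $r$ and width at most $\lambda$. Suppose that their parameter vectors differ in $M\geq1$ entries and have $\ell_1$ distance $L$. Then
\[
c\,\min\{1,L/\sqrt M\}\leq\dtv(P,Q)\leq\min\{1,2L\}.
\]
In particular, $\min\{1,L\}/M^{1/4}$ is an $O(M^{1/4})$-approximation of $\dtv(P,Q)$.
\end{theorem}

For bounded width, the factor is thus $O(n^{1/4})$ for Ising models of bounded degree, $O(\sqrt n)$ for Ising models of arbitrary degree, and $O(n^{r/4})$ for order $r$. The algorithm only compares two lists of parameters. Our main result says that, beyond the threshold, no efficient algorithm improves on it by more than a constant.

\begin{theorem}\label{thm:lower}
Assume that $\NP\not\subseteq\RP$.
\begin{enumerate}
\item[(a)] For every $\Delta\geq3$ and $\beta>\beta_c(\Delta)$ there is a $c>0$ such that no randomized polynomial-time algorithm computes a $cn^{1/4}$-approximation of the TV distance between Ising models on $n$ spins with degree at most $\Delta$ and parameters in $[-\beta,\beta]$. This holds even if the models have the same interactions and all fields lie in $[0,2/n]$.
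\item[(b)] For every $r\geq2$ and $\lambda>1$ there is a $c>0$ such that no randomized polynomial-time algorithm computes a $cn^{r/4}$-approximation of the TV distance between Markov random fields on $n$ spins with order $r$ and width at most $\lambda$.
\end{enumerate}
\end{theorem}

So the best factor jumps from $1+\varepsilon$ to $\Theta(n^{1/4})$ as $\beta$ crosses $\beta_c(\Delta)$, and it keeps this order for all larger $\beta$. Self-reducible counting problems cannot behave in this way, since for them a polynomial factor already yields an FPRAS~\cite{SJ89}. Part (b) gives a quantitative answer to the question in~\cite{BGM25} about hardness for factor graphs.

The reduction of~\cite{BGM25} reads a marginal through one auxiliary spin. We use two random ferromagnets instead, which together hold a constant fraction of all spins. Many copies of a hard instance decide whether their magnetizations add up or cancel. A field of size $O(1/n)$ moves the distribution by $\Omega(1)$ in the first case and by $O(n^{-1/2})$ in the second.

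Random graphs with two phases are a standard tool in such reductions~\cite{MWW09,Sly10,SS14}, and counting was reduced to estimating observables in~\cite{GSV22}. A tight factor requires an additional property: the magnetization must fluctuate by only $O(\sqrt n)$ within a phase, even after the gadget is attached to the instance. We obtain it by dominating the averaged Gibbs distribution by a constant multiple of a mixture of product distributions (Propositions~\ref{prop:gadget} and~\ref{prop:magnetization}). Such mixtures also underlie Theorem~\ref{thm:upper} (Proposition~\ref{prop:mixture}).

\subsection{Equivalence Checking for Mixtures of Ising Models}

Two Ising models are equal exactly when their parameters are equal. Mixtures of Ising models without interactions can be compared by the algorithm of~\cite{BGM25}. A short argument shows that these two easy cases are unlikely to have a tractable common extension.

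\begin{theorem}\label{thm:equivalence}
Fix $\beta>0$. Let $P,Q_1,Q_2$ be zero-field Ising models on a common graph of degree at most three, with interactions $w_e\in[0,\beta]$ given through the rational numbers $\tanh w_e$. Let $p\in[0,1]$ be rational. Unless the polynomial hierarchy $\PH$ collapses, deciding whether $P=p\,Q_1+(1-p)\,Q_2$ is not in $\PH$.
\end{theorem}

Under the same assumption, the distance between such a mixture and $P$ has no efficient approximation within any finite factor. The closest earlier result is \cite[Theorem~11]{FLY25}, on the $\sharpP$-hardness of approximating the distance between one-vertex marginals of hardcore models. We use the guess-and-verify argument familiar from counting coincidence problems~\cite{CP24}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} states the results that we use. Sections~\ref{sec:upper}, \ref{sec:lower}, and~\ref{sec:equivalence} prove Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:equivalence}, respectively. Section~\ref{sec:discussion} lists open problems.

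\section{Preliminaries}\label{sec:prelim}

A randomized approximation algorithm must succeed with probability at least $2/3$. In Theorem~\ref{thm:lower} it need only do so for sufficiently large $n$, and its input is the list of nonzero parameters, which are rational.

An edge $uv$ has \emph{strength} $\kappa\in(-1,1)$ if its interaction is $\artanh\kappa$. Up to a constant, such an edge contributes the factor $1+\kappa x_ux_v$. For a multigraph $G=(V,E)$, put
\[
Z_G(\kappa):=\sum_{x\in\spins^V}\ \prod_{uv\in E}(1+\kappa x_ux_v).
\]

\begin{theorem}[\cite{SS14,GSV16}]\label{thm:antiferro}
Let $\Delta\geq3$ and $\frac1{\Delta-1}<\theta<1$. Unless $\NP\subseteq\RP$, there is no FPRAS for $Z_G(-\theta)$ on graphs of maximum degree at most $\Delta$.
\end{theorem}

\begin{theorem}[\cite{KC16}]\label{thm:exact}
For every rational $\theta\in(0,1)$, computing $Z_G(\theta)$ on $3$-regular multigraphs is $\sharpP$-hard.
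\end{theorem}

\begin{theorem}[Hypercontractivity; see {\cite[Chapter~10]{OD14}}]\label{thm:hyper}
Let $R$ be a product distribution on $\spins^n$ in which each coordinate takes each value with probability at least $\eta>0$. Every polynomial $g$ of degree at most $r$ satisfies $\E_R[g^4]\leq(9/\eta)^r(\E_R[g^2])^2$.
\end{theorem}

In the \emph{configuration model}, each vertex has a prescribed number of half-edges, and all half-edges are paired uniformly at random. If the degrees lie between $1$ and a constant and there are sufficiently many vertices, then the result is a simple graph with probability $\Omega(1)$~\cite{Jan09}.

\section{Approximating Total Variation Distance at Every Temperature}\label{sec:upper}

\subsection{Bounded-Width Models as Mixtures of Product Distributions}

Every distribution is a mixture of point masses. For bounded width, we can instead use product distributions in which every coordinate has variance $\Omega(1)$. The proof is an induction in the style of the low-activity analysis of lattice gases~\cite{GM68}.

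\begin{proposition}\label{prop:mixture}
Let $P$ have order $r$ and width at most $\lambda$. Put $K:=\exp(3^r\lambda)$ and $\eta:=1/(2K+1)$. Then $P$ is a mixture of product distributions in which every coordinate equals $1$ with probability $\eta$ or $1-\eta$.
\end{proposition}

\begin{proof}
Write $x^S$ for $x$ with the coordinates in $S$ flipped. Let $\zeta:=1/(2K)$, and for $A\subseteq[n]$ define
\[
P_A(x):=\sum_{S\subseteq A}(-\zeta)^{|S|}P(x^S).
\]
We prove by induction on $|A|$ that
\begin{equation}\label{eq:induction}
P_A(x)>0\quad\text{and}\quad P_A(x^{\{j\}})\leq KP_A(x)\qquad\text{for all $x$ and all $j\notin A$.}
\end{equation}
Assume this for all proper subsets of $A$. If $A'\subsetneq A$ and $i\in A\setminus A'$, then
\[
P_{A'\cup\{i\}}(x)=P_{A'}(x)-\zeta P_{A'}(x^{\{i\}})\geq P_{A'}(x)/2.
\]
Hence $P_A\geq2^{-|B|}P_{A\setminus B}$ for all $B\subseteq A$. In particular, $P_A\geq2^{-|A|}P>0$. Flipping the coordinates of $B$ one at a time, we also obtain
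\begin{equation}\label{eq:flip}
0<P_{A\setminus B}(x^B)\leq K^{|B|}P_{A\setminus B}(x)\leq\zeta^{-|B|}P_A(x).
\end{equation}

Fix $x$ and $j\notin A$. For $S\subseteq A$ with indicator vector $s\in\{0,1\}^A$,
\[
\frac{P(x^{S\cup\{j\}})}{P(x^S)}=\exp\Big(-2\sum_{T\ni j}w_Tx_T\prod_{i\in T\cap A}(1-2s_i)\Big).
\]
The exponent is a multilinear polynomial in $s$ whose coefficients have $\ell_1$ norm at most $2\cdot3^{r-1}\lambda$. This norm is submultiplicative modulo the relations $s_i^2=s_i$. Expanding the exponential, we can therefore write the ratio as $\sum_{B\subseteq S}a_B$, where the $a_B$ do not depend on $S$ and $\sum_{B\subseteq A}|a_B|\leq K$. Exchanging sums and using \eqref{eq:flip} gives
\[
P_A(x^{\{j\}})=\sum_{B\subseteq A}a_B(-\zeta)^{|B|}P_{A\setminus B}(x^B)\leq KP_A(x).
\]
This proves \eqref{eq:induction}.

It follows that $\nu:=P_{[n]}/(1-\zeta)^n$ is a probability distribution. If $J_i$ is the operator that flips coordinate $i$, then $\nu=\prod_i\frac{I-\zeta J_i}{1-\zeta}P$. Since $J_i^2=I$, we get $P=\prod_i\frac{I+\zeta J_i}{1+\zeta}\nu$. Thus $P$ is obtained by drawing a point from $\nu$ and flipping each coordinate independently with probability $\zeta/(1+\zeta)=\eta$.
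\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Moment comparisons were used in~\cite{DMR20} to separate Ising models that are close to uniform. Proposition~\ref{prop:mixture} lets us use them at any temperature.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g:=\ln(Q/P)$. This is a polynomial of degree at most $r$ with $M$ nonconstant terms, whose coefficients have $\ell_1$ norm $L$. The two normalizing constants differ by a factor of at most $e^L$, so $g\geq-2L$. Therefore
\[
\dtv(P,Q)=\E_P[\max\{0,1-e^g\}]\leq\min\{1,2L\}.
\]

For the lower bound, let $R$ be a component of the mixture in Proposition~\ref{prop:mixture}, with coordinate means $m_i$. Write
\[
g(x)=\sum_Tg_T\prod_{i\in T}(x_i-m_i).
\]
At most $2^rM$ of the $g_T$ are nonzero. Multiplying out the products shows that $L\leq2^r\sum_{T\neq\emptyset}|g_T|$. The products are orthogonal under $R$, and each coordinate has variance $4\eta(1-\eta)\geq\eta$. By Cauchy--Schwarz,
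\[
\E_R[g^2]\geq\eta^r\sum_{T\neq\emptyset}g_T^2\geq\Big(\frac\eta8\Big)^r\frac{L^2}M.
\]
Put $a:=\frac12(\eta/8)^{r/2}L/\sqrt M$. Theorem~\ref{thm:hyper} and the Paley--Zygmund inequality give
\[
\Pr_R[\,|g|\geq a\,]\geq\Pr_R\big[\,g^2\geq\E_R[g^2]/4\,\big]\geq\frac12\Big(\frac\eta9\Big)^r.
\]
This holds for every component, so it holds under $P$. Since $|e^y-1|\geq\frac12\min\{1,|y|\}$ for all real $y$,
\[
\dtv(P,Q)=\frac12\E_P|e^g-1|\geq\frac18\Big(\frac\eta9\Big)^r\min\{1,a\}.
\]
This is the required lower bound. The approximation guarantee follows because $\min\{1,L/\sqrt M\}\geq\min\{1,L\}/\sqrt M$.
\end{proof}

\section{Hardness of Improving the Approximation Factor}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix $\Delta\geq3$, $\beta>\beta_c(\Delta)$, and a rational $\theta$ with $\frac1{\Delta-1}<\theta\leq\tanh\beta$. Implied constants depend only on $\Delta$, $\theta$, and, later, $r$.

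\subsection{A Gadget with Two Phases}

For $s\in\spins$ define
\[
\psi_\varphi(s):=\cos\varphi+\sqrt\theta\,s\sin\varphi,\qquad F(\varphi):=|\psi_\varphi(1)|^\Delta+|\psi_\varphi(-1)|^\Delta.
\]
Functions of this kind describe the free energy of ferromagnets on random regular graphs~\cite{GSVY16,BBC23}. We need the location and the nondegeneracy of the maximum.

\begin{claim}\label{clm:maximum}
There are $\varphi_*\in(0,\pi/4)$ and $c_1>0$ such that
\[
F(\varphi)\leq F(\varphi_*)\exp\big(-c_1(\varphi-\varphi_*)^2\big)\qquad\text{for all }\varphi\in[0,\pi/2].
\]
Moreover, $\psi_{\varphi_*}(s)$ is a positive multiple of $e^{hs}$ for some $h>0$ with $\tanh h<\theta$.
\end{claim}

\begin{proof}
If $0\leq p<q$, then $|p\pm\sqrt\theta q|<q\pm\sqrt\theta p$. Hence $F(\varphi)<F(\pi/2-\varphi)$ for $\varphi\in(\pi/4,\pi/2]$.

On $[0,\pi/4]$, substitute $\tanh y=\sqrt\theta\tan\varphi$. Then $\psi_\varphi(s)$ is a positive multiple of $e^{ys}$, and
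\[
F=\frac{2\cosh(\Delta y)}{(\cosh^2y+\theta^{-1}\sinh^2y)^{\Delta/2}}.
\]
Writing $p=\tanh y$ and $q=\tanh((\Delta-1)y)$, we find
\[
\frac1\Delta\,\frac{d\ln F}{dy}=\frac{p+q}{1+pq}-\frac{p+p/\theta}{1+p^2/\theta}=\frac{(1-p^2)(q-p/\theta)}{(1+pq)(1+p^2/\theta)}.
\]
For $y>0$, the logarithmic derivative of $q/p$ is
\[
\frac{2(\Delta-1)}{\sinh(2(\Delta-1)y)}-\frac2{\sinh(2y)}<0.
\]
So $q/p$ decreases from $\Delta-1$ to $1$. As $1<1/\theta<\Delta-1$, the function $q-p/\theta$ has exactly one positive zero $h$. This zero is simple, and the sign changes there from positive to negative. Also $\tanh h<\theta<\sqrt\theta$, so $h$ corresponds to some $\varphi_*\in(0,\pi/4)$.

Thus $\varphi_*$ is the unique maximizer of the positive continuous function $F$ on $[0,\pi/2]$, and $F''(\varphi_*)<0$. The bound follows by compactness.
\end{proof}

Put $\psi:=\psi_{\varphi_*}$, $m:=\tanh(\Delta h)$, and $b:=\tanh((\Delta-1)h)$. Let $T$ be a large even integer and $N:=T^2$. A \emph{gadget} is a simple graph $G$ with $N$ \emph{core} vertices of degree $\Delta$ and $T$ \emph{ports} of degree $\Delta-1$. A \emph{random gadget} is drawn from the configuration model conditioned on being simple. Rejection sampling produces one in expected polynomial time.

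We write a spin configuration as $\omega=(x,y)$, with $x\in\spins^N$ on the core and $y\in\spins^T$ on the ports. Define
\[
W_G(x,y):=\prod_{uv\in E(G)}(1+\theta\,\omega_u\omega_v),\qquad
\Gamma:=F(\varphi_*)^N\big(\psi(1)^{\Delta-1}+\psi(-1)^{\Delta-1}\big)^T.
\]
Let $B$ be the product distribution on $\spins^T$ whose coordinates have mean $b$. Equivalently, $B(y)\propto\prod_j\psi(y_j)^{\Delta-1}$.

The next proposition gives a lower bound for every gadget and an upper bound on average, and the two match up to a constant. The lower bound adapts the nonnegative loop series of~\cite{CC06,SWW07} so that the ports may carry fields of either sign. The upper bound uses the Gaussian integral representation of random graphs, as in~\cite{BCP94}.

\begin{proposition}\label{prop:gadget}
\leavevmode
\begin{enumerate}
\item[(a)] For every gadget $G$, every $\sigma\in\spins$, and all $\kappa_1,\dots,\kappa_T$ with $|\kappa_j|\leq\tanh h$,
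\[
\sum_{x,y}W_G(x,y)\prod_j(1+\kappa_jy_j)\ \geq\ \Gamma\sum_yB(\sigma y)\prod_j(1+\kappa_jy_j).
\]
\item[(b)] There is a distribution $R$ on $\spins^N$ with $\E_R\big|\frac1N\sum_ix_i-m\big|=O(N^{-1/2})$ such that, for a random gadget $G$ and all $x,y$,
\[
\E_G[W_G(x,y)]\ \leq\ O(\Gamma)\sum_{\sigma\in\spins}R(\sigma x)B(\sigma y).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d_v$ be the degree of $v$.

(a) Flipping all spins preserves $W_G$, so we may assume that $\sigma=1$. Let $\chi(s):=\sin\varphi_*-\sqrt\theta\,s\cos\varphi_*$ and $g:=\chi/\psi$. For $s,s'\in\spins$,
\begin{equation}\label{eq:rotation}
1+\theta ss'=\psi(s)\psi(s')+\chi(s)\chi(s')=\psi(s)\psi(s')\big(1+g(s)g(s')\big).
\end{equation}
The equation $F'(\varphi_*)=0$ reads $\sum_s\psi(s)^\Delta g(s)=0$. Hence $g(1)=-e^{-2\Delta h}g(-1)$, and $g(-1)>0$ by definition.

Set $\kappa_v:=0$ on the core. Expanding \eqref{eq:rotation} over all edges, the left side of (a) becomes
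\begin{equation}\label{eq:loops}
\sum_{E'\subseteq E(G)}\ \prod_v\ \sum_{s\in\spins}\psi(s)^{d_v}(1+\kappa_vs)\,g(s)^{k_v},
\end{equation}
where $k_v$ is the degree of $v$ in $E'$. The function $\psi(s)^{d_v}(1+\kappa_vs)$ is a positive multiple of $e^{a_vs}$, where $a_v:=d_vh+\artanh\kappa_v$. Both on the core and on the ports we have $a_v\leq\Delta h$. So for every $k\geq1$,
\[
\sum_se^{a_vs}g(s)^k=g(-1)^ke^{-a_v}\big(1+(-1)^ke^{2a_v-2k\Delta h}\big)\geq0.
\]
For $k=0$ the sum is positive as well. Thus all terms of \eqref{eq:loops} are nonnegative. The term $E'=\emptyset$ is the right side of (a).

(b) Since $W_G$ is positive on multigraphs too, conditioning on simplicity increases its expectation by at most a constant factor. We may therefore work in the unconditioned configuration model.

The total degree $D:=\sum_vd_v$ is even. Let $\xi_0,\xi_1$ be independent standard Gaussians. The variables $\xi_0+\sqrt\theta s\xi_1$ and $\xi_0+\sqrt\theta s'\xi_1$ have covariance $1+\theta ss'$, and $\E[\xi_0^D]$ is the number of pairings of the half-edges. Wick's formula, followed by a change to polar coordinates, gives
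\[
\E_G[W_G(\omega)]=\frac{\E\big[\prod_v(\xi_0+\sqrt\theta\,\omega_v\xi_1)^{d_v}\big]}{\E[\xi_0^D]}
=\frac{\int_{-\pi/2}^{\pi/2}\prod_v\psi_\varphi(\omega_v)^{d_v}\,d\varphi}{\int_{-\pi/2}^{\pi/2}\cos^D\varphi\,d\varphi}.
\]
The last denominator is $\Theta(N^{-1/2})$. As $\psi_{-\varphi}(s)=\psi_\varphi(-s)$, we obtain
\begin{equation}\label{eq:annealed}
\E_G[W_G(\omega)]\leq O(\sqrt N)\sum_{\sigma\in\spins}\int_0^{\pi/2}\prod_v|\psi_\varphi(\sigma\omega_v)|^{d_v}\,d\varphi.
\end{equation}

Let $R_\varphi$ be the product distribution on $\spins^N$ with marginals $|\psi_\varphi(s)|^\Delta/F(\varphi)$, and put $\delta:=\varphi-\varphi_*$. Since $\psi>0$ and $\psi_\varphi$ is Lipschitz in $\varphi$, we have $|\psi_\varphi(s)|\leq\psi(s)e^{O(|\delta|)}$. Use this on the ports and Claim~\ref{clm:maximum} on the core. As $T=\sqrt N$,
\[
\prod_v|\psi_\varphi(\omega_v)|^{d_v}
\leq\Gamma e^{-c_1N\delta^2+O(T|\delta|)}R_\varphi(x)B(y)
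\leq O(\Gamma)\,e^{-c_1N\delta^2/2}R_\varphi(x)B(y).
\]
Let $R$ be the mixture of the $R_\varphi$ in which $\varphi\in[0,\pi/2]$ has density proportional to $e^{-c_1N\delta^2/2}$. The normalizing constant of this density is $\Theta(N^{-1/2})$, so \eqref{eq:annealed} gives the inequality in (b).

Finally, the coordinate mean of $R_\varphi$ is Lipschitz in $\varphi$ and equals $m$ at $\varphi_*$. Given $\varphi$, the average spin has variance at most $1/N$. Hence $\E_R|\frac1N\sum_ix_i-m|\leq N^{-1/2}+O(\E|\delta|)=O(N^{-1/2})$.
\end{proof}

\subsection{Reducing Pair Correlations to Magnetization}

Call an Ising model \emph{admissible} if it has zero field, degree at most $\Delta$, and rational edge strengths in $[-\theta,\theta]$.

\begin{proposition}\label{prop:magnetization}
There is a constant $C$ for which the following holds. Suppose that we are given an admissible model $H$, distinct vertices $u,v$ of degree less than $\Delta$, and rationals $z\in[-1,1]$ and $\varepsilon\in(0,1)$. Let $\rho:=\E_H[x_ux_v]$.

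In expected time polynomial in the input size and $1/\varepsilon$, we can construct a random admissible model $S$ with at most $4N$ spins, of which $2N$ are marked. Here $N$ can be made larger than any prescribed constant. With probability at least $9/10$ over $S$, the average $U$ of the marked spins satisfies
\[
\E_S|U|\geq m/2\quad\text{if }\rho\geq z+\varepsilon,
\qquad\qquad
\E_S|U|\leq C/\sqrt N\quad\text{if }\rho\leq z-\varepsilon.
\]
\end{proposition}

\begin{proof}
\emph{Construction.}
Fix a rational $\tau\in(0,\tanh h]$. Let $t:=\max\{|V(H)|,\lceil\varepsilon^{-2}\rceil,t_0\}$ for a large constant integer $t_0$. Set $T:=2t$ and $N:=T^2$. Draw independent random gadgets $G,G'$, give their edges strength $\theta$, and mark their core vertices. Join the $j$-th ports of $G$ and $G'$ as follows.
\begin{itemize}
\item For $j\leq t$, take a fresh copy of $H$. Join its vertex $u$ to the port of $G$ and its vertex $v$ to the port of $G'$, using edges of strength $\tau$.
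\item For $j>t$, join the two ports by an edge of strength $-\tau^2z$.
\end{itemize}
The resulting model $S$ is admissible and has $2N+2T+t|V(H)|\leq4N$ spins.

\emph{Summing out the copies of $H$.}
Since $H$ has zero field,
\[
\E_H[(1+\tau sx_u)(1+\tau s'x_v)]=1+\tau^2\rho\,ss'.
\]
So the marginal of $S$ on the two gadgets is
\begin{equation}\label{eq:marginal}
\frac1Z\,W_G(x,y)\,W_{G'}(x',y')\prod_{j=1}^T(1+\kappa_jy_jy_j'),
\end{equation}
where $\kappa_j=\tau^2\rho$ for $j\leq t$, $\kappa_j=-\tau^2z$ for $j>t$, and $Z$ is the normalizing constant. Note that $|\kappa_j|\leq\tanh h$. Put $\Lambda_{\pm1}:=\prod_j(1\pm\kappa_jb^2)$. For all signs $\sigma,\sigma'$,
\begin{equation}\label{eq:links}
\sum_{y,y'}B(\sigma y)B(\sigma'y')\prod_j(1+\kappa_jy_jy_j')=\Lambda_{\sigma\sigma'}.
\end{equation}

\emph{Dominating the marked spins.}
In the sum defining $Z$, apply Proposition~\ref{prop:gadget}(a) to $G$ for each fixed $(x',y')$. Then apply it to $G'$ for each fixed $y$. By \eqref{eq:links}, every pair of gadgets satisfies
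\[
Z\geq\Gamma^2\max\{\Lambda_1,\Lambda_{-1}\}.
\]
Substitute this into \eqref{eq:marginal}, average over $G$ and $G'$ using Proposition~\ref{prop:gadget}(b), and sum over the ports. The marginal $\mu$ of $S$ on the marked spins then satisfies
\begin{equation}\label{eq:domination}
\E_{G,G'}[\mu(x,x')]\leq O(1)\sum_{\sigma,\sigma'}\frac{\Lambda_{\sigma\sigma'}}{\max\{\Lambda_1,\Lambda_{-1}\}}\,R(\sigma x)R(\sigma'x').
\end{equation}
Under the distribution $R(\sigma x)R(\sigma'x')$, the expectation of $|U-(\sigma+\sigma')m/2|$ is $O(N^{-1/2})$. Both $|U|$ and $\big||U|-m\big|$ take values in $[0,1]$. Summing \eqref{eq:domination} against these two functions gives
\begin{align}
\E_{G,G'}\E_S|U|&=O\big(N^{-1/2}+\Lambda_1/\Lambda_{-1}\big),\label{eq:cancel}\\
\E_{G,G'}\E_S\big||U|-m\big|&=O\big(N^{-1/2}+\Lambda_{-1}/\Lambda_1\big).\label{eq:align}
\end{align}

\emph{The two cases.}
With $a:=\tau^2b^2$,
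\[
\ln(\Lambda_1/\Lambda_{-1})=2t\big(\artanh(a\rho)-\artanh(az)\big).
\]
This has the sign of $\rho-z$. If $|\rho-z|\geq\varepsilon$ and $t_0$ is large, its absolute value is at least $2ta\varepsilon\geq2a\sqrt t\geq\ln(2t)=\ln\sqrt N$. Hence \eqref{eq:cancel} is $O(N^{-1/2})$ when $\rho\leq z-\varepsilon$, and \eqref{eq:align} is $O(N^{-1/2})$ when $\rho\geq z+\varepsilon$. For large $t_0$, Markov's inequality over $G,G'$ gives both conclusions.
\end{proof}

\subsection{Reducing Magnetization to TV Distance}

\begin{proposition}\label{prop:tilt}
Let $S$ be a zero-field Ising model and let $U$ be the average of a nonempty set of its spins. Let $P$ consist of $r\geq1$ independent copies of $S$, with corresponding averages $U_1,\dots,U_r$. Define $Q\propto P\exp(U_1\cdots U_r)$. Then
\[
\tfrac16(\E_S|U|)^r\leq\dtv(P,Q)\leq(\E_S|U|)^r.
\]
\end{proposition}

\begin{proof}
Let $f:=U_1\cdots U_r$. Under $P$, this variable is symmetric, lies in $[-1,1]$, and has $\E_P|f|=(\E_S|U|)^r$. Also $A:=\E_P[e^f]$ lies in $[1,e]$. Hence
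\[
\dtv(P,Q)=\E_P[\max\{0,e^f/A-1\}]\leq(e-1)\,\E_P[\max\{0,f\}]\leq\E_P|f|.
\]
In the other direction,
\[
2\dtv(P,Q)\geq\E_Q[\operatorname{sgn}f]-\E_P[\operatorname{sgn}f]=\frac{\E_P[\sinh|f|]}A\geq\frac{\E_P|f|}e.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (a), take $r=1$ below. For part (b), note that $\Delta\beta_c(\Delta)\to1$ as $\Delta\to\infty$, and choose $\Delta$ and $\beta>\beta_c(\Delta)$ with $\Delta\beta<\lambda$.

\emph{The instances.}
Given $(H,u,v,z,\varepsilon)$, apply Proposition~\ref{prop:magnetization} and then Proposition~\ref{prop:tilt}. We obtain $P,Q$ on $n\leq4rN$ spins. The model $Q$ adds to $P$ exactly $(2N)^r$ terms of order $r$, each with coefficient $(2N)^{-r}$. For $r=1$, these are fields of size $1/(2N)\leq2/n$. In general, they increase the width by at most $1/(2N)$. For large $N$, the pair therefore meets the restrictions of the theorem.

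To make the parameters rational, round the interactions of $S$ toward zero with error at most $2^{-n}$. By the upper bound in Theorem~\ref{thm:upper}, this changes the distance by $O(n2^{-n})$. So there are constants $\gamma,C'>0$ such that, with probability at least $9/10$,
\begin{equation}\label{eq:gap}
\dtv(P,Q)\geq\gamma\quad\text{if }\rho\geq z+\varepsilon,
\qquad
\dtv(P,Q)\leq C'n^{-r/2}\quad\text{if }\rho\leq z-\varepsilon.
\end{equation}

\emph{Estimating correlations.}
Suppose that a $cn^{r/4}$-approximation algorithm exists for $c:=\frac12\sqrt{\gamma/C'}$. When it succeeds, its output is at least $(\gamma/c)n^{-r/4}$ in the first case of \eqref{eq:gap}, and at most a quarter of that in the second. Thus we can distinguish $\rho\geq z+\varepsilon$ from $\rho\leq z-\varepsilon$ with probability at least $\frac9{10}\cdot\frac23=\frac35$. Independent repetitions and a majority vote make the error exponentially small.

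Run this test for $z=-1,-1+\varepsilon,\dots$ in $[-1,1]$. Output the largest $z$ for which it reports the first case, or $-1$ if there is none. With high probability, the output is within $2\varepsilon$ of $\rho$.

\emph{Estimating the partition function.}
Let a graph of maximum degree at most $\Delta$ have vertex set $V$ and edges $e_1,\dots,e_k$. Let $G_j$ be its spanning subgraph with the first $j$ edges, and give these edges strength $-\theta$. The endpoints of $e_j$ have degree less than $\Delta$ in $G_{j-1}$, so we can estimate their correlation $\rho_j$ in the model on $G_{j-1}$. Moreover,
\[
Z_{G_k}(-\theta)=2^{|V|}\prod_{j=1}^k(1-\theta\rho_j),
\]
and every factor is at least $1-\theta$. For $\varepsilon'\in(0,1)$, estimating each $\rho_j$ within $(1-\theta)\varepsilon'/(4k)$ therefore gives the product within a factor $1+\varepsilon'$. After the usual truncation of the expected running time, this is an FPRAS. By Theorem~\ref{thm:antiferro}, $\NP\subseteq\RP$.
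\end{proof}

\section{Equivalence Checking for Mixtures of Ising Models}\label{sec:equivalence}

Adding one edge at a time also proves Theorem~\ref{thm:equivalence}, because a mixture weight can encode an exact ratio of partition functions.

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Call the decision problem $\mathrm{EQ}$. Fix a rational $\theta\in(0,1)$ with $3\artanh\theta\leq\beta$, and let $G$ be a $3$-regular multigraph on $n$ vertices. Each loop multiplies $Z_G(\theta)$ by $1+\theta$, so we may delete the loops. Let $e_1,\dots,e_k$ be the remaining edges.

Let $P_j$ be the model on all $n$ vertices with edges $e_1,\dots,e_j$ of strength $\theta$. Let $Z_j$ be its partition function, normalized as in Section~\ref{sec:prelim}. Let $P_j'$ be the same model, except that $e_j$ has strength $\theta/2$. After merging parallel edges, all these models have rational strengths and interactions in $[0,\beta]$.

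The identity $1+\frac\theta2s=\frac12(1+\theta s)+\frac12$ shows that $P_j'$ is proportional to $Z_jP_j+Z_{j-1}P_{j-1}$. Since $P_j\neq P_{j-1}$,
\[
P_j'=p\,P_j+(1-p)\,P_{j-1}\qquad\text{if and only if}\qquad p=\frac{Z_j}{Z_j+Z_{j-1}}.
\]
This value $p_j$ is a rational number of polynomial bit length. A nondeterministic machine can guess $p_1,\dots,p_k$ and check each with one query to $\mathrm{EQ}$. Some path passes all the checks, and every such path obtains the correct value $Z_k=2^n\prod_jp_j/(1-p_j)$.

Theorem~\ref{thm:exact} now gives $\mathsf P^{\sharpP}\subseteq\NP^{\mathrm{EQ}}$. By Toda's theorem~\cite{Tod91}, $\PH\subseteq\mathsf P^{\sharpP}$. Hence $\mathrm{EQ}\in\Sigma_\ell^p$ implies $\PH=\Sigma_{\ell+1}^p$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Assuming $\NP\not\subseteq\RP$, the optimal factor for Ising models of degree $\Delta$ with parameters in $[-\beta,\beta]$ is $\Theta(n^{1/4})$ for every fixed $\beta>\beta_c(\Delta)$. We have not tracked how the constants depend on $\beta$. How does the optimal factor behave when $\beta-\beta_c(\Delta)$ tends to zero with $n$? Our gadgets are also random. An explicit family with the same fluctuation bounds could give hardness for deterministic algorithms under $\mathsf P\neq\NP$.

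Theorem~\ref{thm:equivalence} relies on the hardness of normalizing the components exactly. What is the complexity of equivalence checking for mixtures of Ising models, as a function of the number of components, when the partition functions are supplied with the input?

\end{document}
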